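# On the Computational Price of Variation Independence for the Relative Risk and Risk Difference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson, Robins and Wang (2017) model the relative risk and risk difference with the help of a variation independent nuisance parameter, the log odds product. We ask whether such a model, when correct, can be fitted quickly. With $d$ covariates and strict positivity, order $d$ observations suffice for the global maximum likelihood estimator, and also for a fast estimator that is given the propensity score. We prove that without the propensity score, statistical query algorithms and low-degree polynomial tests need essentially $d^{3/2}$ observations for the relative risk, and $d^2$ for the risk difference, even to detect an effect. This holds for every variation independent nuisance parameter. Among antisymmetric effect measures, such a gap is unavoidable exactly for those that are variation dependent on the baseline risk. For categorical exposures the exponent grows without bound with the number of levels.

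## 1 Introduction

Let $A$ be a binary exposure, $Y$ a binary outcome and $V\in\mathbb R^d$ a vector of covariates. Write $p_a(V)=P(Y=1\mid A=a,V)$ for the risks and $e(V)=P(A=1\mid V)$ for the propensity score. Two standard measures of effect are

$$\mathrm{RR}(V)=p_1(V)/p_0(V),\qquad \mathrm{RD}(V)=p_1(V)-p_0(V).$$

Each restricts the values that the baseline risk $p_0$ can take, so generalized linear models (GLMs) for them have constrained parameters. Richardson, Robins and Wang (2017) removed the constraints by changing the nuisance parameter. They pair $\theta=\log\mathrm{RR}$ or $\theta=\operatorname{arctanh}\mathrm{RD}$ with the log odds product $\phi=\operatorname{logit}p_0+\operatorname{logit}p_1$, so that $(\theta,\phi)$ ranges over all of $\mathbb R^2$. With $W=(1,V^T)^T$ in both components, their model is

$$\theta(V)=\alpha^TW,\qquad \phi(V)=\beta^TW. \tag{1.1}$$

The approach has been extended to categorical and time-varying exposures (Yin et al., 2022; Wang et al., 2023), and proposed as a general principle for regression (Yan et al., 2026).

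Less is known about computation. Yin et al. (2022) note that likelihoods of this kind need not be concave, and Mittinty and Lynch (2023) warn of local maxima. Pozza et al. (2023) suggest a different nuisance parameter in order to stabilize the fit. Since many nuisance parameters are variation independent of $\theta$, one might expect a better choice, or a better algorithm, to settle the matter. This raises a question that does not appear to have been studied: *is there any variation independent nuisance parameter under which the RR or RD is as easy to estimate as in a GLM?*

We show that there is none, for two standard classes of algorithms. In all of our results the model is correct, and the risks and the propensity score are bounded away from 0 and 1.

**(I) An effect can be hidden from low-order moments.** Whatever the nuisance parameter, there is a law in which the RR lies between 1.99 and 2.01 for 99% of the population, and yet $A$ and $Y$ are independent and $V$ has the same mean and covariance in all four $(A,Y)$ cells. The likelihood then has a local maximum that behaves asymptotically as if there were no effect.

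**(II) Finding the effect takes many more observations than the likelihood needs.** The global maximum likelihood estimator (MLE) needs order $d$ observations. Statistical query algorithms and low-degree tests need essentially $d^{3/2}$ for the RR and $d^2$ for the RD. With $K+1$ exposure levels, the exponent for the RR is at least of order $\log K$.

**(III) The propensity score removes the gap.** Given $e(V)$, a fast method needs only order $d$ observations, although $e(V)$ plays no part in the likelihood for $(\alpha,\beta)$.

Statements (II) and (III) give a computational counterpart to the result of Robins and Ritov (1997). There the propensity score is needed because the outcome regression is too complex to estimate. Here the outcome regression is parametric and can be estimated well. The obstacle is finding the estimate.

We use the method of Diakonikolas et al. (2017), in which a law with Gaussian low-order moments is hidden in a random subspace. The closest results concern intersections of halfspaces. Sherstov (2013) and Diakonikolas et al. (2025) study when the two classes defined by two halfspaces can share their moments, and Tiegel (2024) proves query lower bounds for many halfspaces. Verchand et al. (2026) obtain computational gaps for missing data. None of these results covers (1.1). Here the outcome probabilities must follow a prescribed link exactly, every exposure arm must be disguised at once on a common support, and the nuisance parameter is arbitrary. Our main step is a construction that meets these requirements.

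Section 2 gives the construction. Section 3 contains the upper and lower bounds, and identifies the effect measures for which a gap is unavoidable. Section 4 treats categorical exposures, and Section 5 discusses limitations. The proofs are in the supplementary materials.

## 2 Nuisance models and hidden effects

An *effect measure* is a smooth map $\theta$ from $(0,1)^2$ onto $\mathbb R$ such that

$$\partial\theta/\partial p_0<0<\partial\theta/\partial p_1,\qquad \theta(p_1,p_0)=-\theta(p_0,p_1).$$

Examples are $\log\mathrm{RR}$, $\operatorname{arctanh}\mathrm{RD}$ and the log odds ratio. A *variation independent nuisance parameter* is any $\phi$ for which $(\theta,\phi)$ is a diffeomorphism from $(0,1)^2$ onto $\mathbb R^2$. We denote the inverse map by $(\pi_0,\pi_1)$, so that (1.1) reads $p_a(V)=\pi_a(\alpha^TW,\beta^TW)$.

For $\sigma>0$, let $\mathcal M_d(\sigma)$ be the set of laws of $O=(V,A,Y)$ that satisfy (1.1) and

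$$e(V),\ p_0(V),\ p_1(V)\in[\sigma,1-\sigma]\quad\text{almost surely}, \tag{2.1}$$

$$E(WW^T)=I,\qquad E\exp\{\sigma(u^TW)^2\}\le2\quad\text{for all unit vectors }u. \tag{2.2}$$

Under (2.2), the intercept $\alpha_0$ equals the average effect $E\theta(V)$.

As $(p_0,p_1)$ moves along the contour $\{\theta=s\}$, the risk $p_a$ ranges over an open interval, which we write as $(b_a(s),t_a(s))$. The measure $\theta$ is *variation independent of the baseline risk* if $b_0\equiv0$ and $t_0\equiv1$. Otherwise some $c\in(0,1)$ lies outside $[b_0(s),t_0(s)]$ for some $s$, and we call such a risk $c$ *restrictive*. Put

$$J_c=\{s:\ b_a(s)<c<t_a(s)\text{ for }a=0,1\}.$$

This is the intersection of the ranges of $\theta(c,\cdot)$ and $\theta(\cdot,c)$, so it is an open interval containing 0. For the RR and the RD every $c$ is restrictive. The interval $J_c$ is $\{|s|<-\log c\}$ for the RR and $\{|\tanh s|<\min(c,1-c)\}$ for the RD.

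**Theorem 2.1.** *Let $\theta$ be variation dependent on the baseline risk, and let $\phi$ be any variation independent nuisance parameter. Set $m=3$ if $\theta=\operatorname{arctanh}\mathrm{RD}$, and $m=2$ otherwise. Fix a restrictive $c$, a value $\tau\in J_c$ and $\varepsilon\in(0,1)$. Then there is a law of $(T,A,Y)$, in which $T\in\mathbb R^2$ has a bounded and compactly supported density, such that:*

*(i) with covariate $T$, the law belongs to $\mathcal M_2(\sigma)$ for some $\sigma>0$;*

*(ii) $E\theta(T)=\tau$ and $P\{|\theta(T)-\tau|<\varepsilon\}\ge1-\varepsilon$;*

*(iii) $A$ and $Y$ are independent, with $P(A=1)=1/2$ and $P(Y=1)=c$;*

*(iv) in each of the four $(A,Y)$ cells, the moments of $T$ up to order $m$ are those of $N(0,I_2)$.*

Taking $c=1/4$ and $\tau=\log2$ gives the law described in (I). Most of this population lies in two strata, one mainly exposed and one mainly unexposed. Their baseline risks differ by just enough to cancel the effect. A small remaining group removes every trace of this confounding from the low-order moments.

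We now add covariates that are pure noise. For a $d\times2$ matrix $U$ with orthonormal columns, let $P_U$ be the law of $(V,A,Y)$, where

$$V=UT+(I-UU^T)G \tag{2.3}$$

and $G\sim N(0,I_d)$ is independent of $(T,A,Y)$. Let $P_0$ be the law under which $(A,Y)$ is distributed as in (iii) and $V\sim N(0,I_d)$ is independent of $(A,Y)$.

Under $P_U$, the law of $(A,Y)$ given $V$ depends only on $T=U^TV$. Also, each $u^TW$ is a bounded variable plus a centered normal variable of variance at most 1. Hence $P_0$ and all the $P_U$ belong to $\mathcal M_d(\sigma)$ for a single $\sigma>0$ that does not depend on $d$ or $U$. We have $\alpha=0$ under $P_0$ and $\alpha_0=\tau$ under $P_U$.

**Corollary 2.2.** *Fix $d\ge2$ and $U$. Let $\zeta_0$ be the value of $\zeta=(\alpha,\beta)$ under $P_0$, and $\mathcal I_0$ the Fisher information under $P_0$. For $n$ observations from $P_U$, with probability tending to one the log-likelihood has a strict local maximum $\tilde\zeta$ such that*

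$$\sqrt n(\tilde\zeta-\zeta_0)\rightsquigarrow N(0,\mathcal I_0^{-1}).$$

*The observed information per observation at $\tilde\zeta$ converges in probability to $\mathcal I_0$. Thus the Wald test of $\alpha=0$ computed at $\tilde\zeta$ has limiting power equal to its level.*

**Remark 2.1.** In a GLM not even first moments can be matched in this way; compare Owen and Roediger (2014). Suppose $p_a(V)$ is a strictly increasing function of $\gamma_a^TW$. Then $\operatorname{cov}(Y,\gamma_a^TW\mid A=a)>0$ unless $p_a$ is constant. So (iii) and equal cell means force $p_0\equiv p_1\equiv c$.

**Remark 2.2.** Diakonikolas et al. (2025) show that the two classes of an intersection of two halfspaces with a margin cannot both match three Gaussian moments. By Theorem 2.1, the RD model has no such obstruction.

## 3 Estimation with many covariates

Corollary 2.2 concerns local maximization of the likelihood. To cover other methods we use the statistical query model (Kearns, 1998; Feldman et al., 2017). An algorithm submits functions $\psi(O)\in[0,1]$, chosen adaptively and possibly at random. An *oracle of size $n$* may return any number within

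$$\max\big\{1/n,\ \sqrt{q(1-q)/n}\big\}$$

of $q=E\psi(O)$. The algorithm may do unlimited computation with the answers. This model describes procedures that rely only on the accuracy of averages over $n$ observations, such as gradient and moment methods.

We begin with upper bounds. Let $B$ bound $|\theta|$ and $|\phi|$ on $[\sigma,1-\sigma]^2$. Let $[s]$ denote the point of $[-B,B]$ nearest to $s$, and let $\mathbb P_n$ denote the sample average. For a function $f(s;O)$ that is nondecreasing in $s$, the *root for $f$* is the solution $\gamma$ of

$$\mathbb P_n\{\tilde f(\gamma^TW;O)\,W\}=0,\qquad \tilde f(s;O)=f([s];O)+s-[s]. \tag{3.1}$$

**Theorem 3.1.** *Fix $\theta$, $\phi$, $\sigma$ and $\delta>0$. There is a constant $C$ such that, for every $d$, every $n\ge Cd$ and every law in $\mathcal M_d(\sigma)$, the following hold with probability at least $1-\delta$.*

*(a) Any global maximizer of the likelihood, subject to both linear predictors lying in $[-B,B]$ at every sample point, satisfies $\|\hat\alpha-\alpha\|^2\le Cd/n$.*

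*(b) Let $H(s)=Ye^{-As}$ for the RR and $H(s)=Y-A\tanh s$ for the RD. Let $\hat e$ be any function, possibly data dependent, with values in $[\sigma,1-\sigma]$. The root $\hat\alpha$ for $f(s)=\{\hat e(V)-A\}H(s)$ satisfies*

$$\|\hat\alpha-\alpha\|^2\le C\{d/n+\mathbb P_n(\hat e-e)^2\}.$$

*(c) Suppose that $\theta$ is variation independent of the baseline risk and that $\phi=\operatorname{logit}p_0$. Let $\hat\beta$ be the root for $f(s)=(1-A)(\operatorname{expit}s-Y)$. The root $\hat\alpha$ for $f(s)=A\{\pi_1(s,[\hat\beta^TW])-Y\}$ satisfies $\|\hat\alpha-\alpha\|^2\le Cd/n$.*

*The roots in (b) and (c) can be computed to accuracy $1/n$ in $O(\log n)$ passes through the data. In case (b) with $e$ known, and in case (c), $O(d\log n)$ queries to any oracle of size $n$ yield an estimate with squared error at most $Cd(\log n)^2/n$.*

The estimator in (b) is a g-estimator (Robins et al., 1992; Dukes and Vansteelandt, 2018), and Theorem 3.1 follows from standard arguments. It is the benchmark for our lower bounds.

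The lower bounds cover statistical queries and also low-degree polynomials (Kunisky et al., 2022). A statistic has *degree at most $D$* if it is a polynomial of total degree at most $D$ in $V_1,\dots,V_n$, with coefficients that depend arbitrarily on the exposures and outcomes. Below, $U$ is uniformly distributed. The analyst may know everything about the construction except $U$, but is not given the propensity scores.

**Theorem 3.2.** *In the setting of Theorem 2.1, put $\kappa=(m+1)/2$, so that $\kappa=3/2$ for the RR and $\kappa=2$ for the RD. There is a constant $C$, not depending on $d$, $n$, $N$ or $D$, with the following properties.*

*(a) There are oracles of size $n$ for $P_0$ and the $P_U$ such that, for every algorithm making at most $N$ queries, the laws of its output under $P_0$ and under a random $P_U$ differ in total variation by at most*

$$CN\sqrt n\,\exp\{-d/(Cn^{1/\kappa})\}.$$

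*(b) If $nD^{\kappa-1}\le d^\kappa/C$, then every statistic $F$ of degree at most $D$ satisfies*

$$\big(E_UE_{P_U}F-E_{P_0}F\big)^2\le C\,nD^{\kappa-1}d^{-\kappa}\operatorname{var}_{P_0}F.$$

Suppose that $n\le d^{\kappa-\eta}$ for a fixed $\eta>0$. By (a), distinguishing the hidden effect from no effect takes a number of queries exponential in $d^{\eta/\kappa}$. By (b), no statistic of polylogarithmic degree separates the two by a fixed fraction of its null standard deviation. For example, with the RD and $d\approx n^{0.6}$, the MLE is uniformly consistent on $\mathcal M_d(\sigma)$, but no algorithm making polynomially many queries is.

No estimate can be within less than $|\tau|/2$ of both $0$ and $\tau$. Theorems 3.1 and 3.2 therefore give a dichotomy.

**Corollary 3.3.** *Let $\theta$ be an effect measure, and suppose the propensity score is unknown.*

*(i) If $\theta$ is variation independent of the baseline risk, then for $\phi=\operatorname{logit}p_0$ and every $\sigma$, polynomially many queries estimate $\alpha$ with squared error $O\{d(\log n)^2/n\}$.*

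*(ii) Otherwise, for every variation independent $\phi$ there are $\sigma,\tau>0$ with the following property. If $n\le d^{3/2-\eta}$ and $d\to\infty$, then every algorithm making polynomially many queries has $|\hat\alpha_0-\alpha_0|\ge\tau/2$ with probability at least $1/2-o(1)$, for some law in $\mathcal M_d(\sigma)$ and some oracle of size $n$.*

Thus the gap is unavoidable precisely when a new nuisance parameter is needed in the first place.

**Remark 3.1.** Collapsible measures have straight contours (Kenah, 2025), and they all fall under (ii). Indeed, in case (i) antisymmetry makes both risks range over $(0,1)$ on every contour, and the only increasing straight line on which they do so is the diagonal. The odds ratio falls under (i).

**Remark 3.2.** The gap comes from the parameterization. In a log-binomial or linear probability model with covariates $W$ in each arm, the proof of Theorem 3.1 applies to $f(s)=1(A=a)(e^s-Y)$ or $f(s)=1(A=a)(s-Y)$, with a suitable $B$. It gives squared error $O(d/n)$ without the propensity score.

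**Remark 3.3.** The two halves of double robustness are computationally unequal. If $e$ is logistic in $W$, the same proof applied to $f(s)=\operatorname{expit}s-A$ gives $\mathbb P_n(\hat e-e)^2=O_P(d/n)$. Theorem 3.1(b) then attains the parametric rate quickly. If only the outcome model is correct, Theorem 3.2 applies.

## 4 Categorical exposures

Now let $A\in\{0,\dots,K\}$ and $\theta_a=\log(p_a/p_0)$. Let $\phi$ be any function for which $(\theta_1,\dots,\theta_K,\phi)$ is a diffeomorphism from $(0,1)^{K+1}$ onto $\mathbb R^{K+1}$. Yin et al. (2022) show that the log generalized odds product $\sum_a\operatorname{logit}p_a$ is one such function. The model is

$$\theta_a(V)=\alpha_a^TW\quad(a=1,\dots,K),\qquad\phi(V)=\beta^TW.$$

Define $\mathcal M_d(\sigma)$ as before, requiring all $p_a(V)$ and all $e_a(V)=P(A=a\mid V)$ to lie in $[\sigma,1-\sigma]$.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge1$ be an integer, $K\ge e^{C_0m}$ and $\tau\in\mathbb R^K$, and let $\phi$ be as above. Then for some $\sigma>0$ and all $d\ge K$, the class $\mathcal M_d(\sigma)$ contains laws $P_0$ and $P_U$, indexed by $d\times K$ matrices with orthonormal columns, such that:*

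*(i) all $\alpha_a$ vanish under $P_0$, whereas $E\theta_a(V)=\tau_a$ under every $P_U$;*

*(ii) both conclusions of Theorem 3.2 hold with $\kappa=(m+1)/2$.*

*On the other hand, the bounds of Theorem 3.1 for the MLE and for known propensity scores remain valid, with constants depending also on $K$.*

So for every $\kappa$ there is a model in which knowledge of the propensity score reduces the sample size that these algorithms need from at least $d^\kappa$ to order $d$, up to logarithms.

## 5 Discussion

Variation independence guarantees valid fitted risks at every parameter value. We have shown that for the RR and RD it also carries a computational price, which no choice of nuisance parameter avoids. This gives a reason to model the propensity score even when the outcome model is trusted. When a good estimate of it is available, the g-estimator is a natural starting value for maximizing the likelihood.

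The results have three limitations. First, the lower bounds are unconditional but concern two classes of algorithms, and we do not prove hardness for all polynomial-time algorithms. Second, we do not know whether the exponents are sharp. Third, the bounds are worst-case statements. The constant $\sigma$ comes from a compactness argument and may be very small, and we have not examined how often hidden effects arise in simulated or real data.

# Supplementary Materials

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $d$ or $n$.

## S1 Proof of Theorem 2.1

*The limiting link.* Two distinct points on a contour of $\theta$ differ in both coordinates, and in the same direction. Hence $\pi_0(s,\cdot)$ and $\pi_1(s,\cdot)$ are strictly monotone in a common direction. By continuity this direction does not depend on $s$. Replacing $\phi$ by $-\phi$ if necessary, we have

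$$\pi_a(s,-\infty)=b_a(s),\qquad\pi_a(s,+\infty)=t_a(s).$$

Let $S_a$ be the set of triples $(s,z,p)$, with $s\in\mathbb R$, of one of the following three kinds:

$$z>0,\ p=t_a(s);\qquad z<0,\ p=b_a(s);\qquad z=0,\ b_a(s)<p<t_a(s).$$

Each such triple is a limit, as $R\to\infty$, of triples

$$\big(s,\ \phi_R/R,\ \pi_a(s,\phi_R)\big). \tag{S1}$$

To see this, take $\phi_R=Rz$ if $z\ne0$, and take the solution of $\pi_a(s,\phi_R)=p$ if $z=0$. The sets $S_a$ depend only on $\theta$, which is why the choice of nuisance parameter does not matter.

*A polynomial lemma.* Let $\Pi_m$ be the space of polynomials in $(s,z)$ of degree at most $m$. Let $\mathcal O_2$ be the span of $s-\tau$, and let $\mathcal O_3$ consist of those $g\in\Pi_3$ with $g(2\tau-s,-z)=-g(s,z)$. Define

$$\mathcal D=\{(h_0,h_1,g_0,g_1)\in\Pi_m^4:\ g_0+g_1\in\mathcal O_m\}.$$

**Lemma S1.** *If an element of $\mathcal D$ satisfies*

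$$(p-c)h_a(s,z)+g_a(s,z)\ge0\quad\text{on }S_a,\qquad a=0,1, \tag{S2}$$

*then it is zero.*

*Proof.* Write $h_a=\sum_jz^jh_{aj}(s)$ and $g_a=\sum_jz^jg_{aj}(s)$, and put

$$F_{aj}(s,p)=(p-c)h_{aj}(s)+g_{aj}(s).$$

We first show that, for even $j$,

$$F_{aj}(s,p)\ge0\ \text{ for all }a,\ s\text{ and }p\in(b_a(s),t_a(s))\quad\Longrightarrow\quad h_{aj}=g_{aj}=0\ \text{ for }a=0,1. \tag{S3}$$

Taking $p=c$ gives $g_{aj}\ge0$ on $J_c$. The sum $g_{0j}+g_{1j}$ is odd about $\tau$ and nonnegative near $\tau$, so it vanishes near $\tau$. Each $g_{aj}$ therefore vanishes near $\tau$, and hence identically. For $s\in J_c$ the factor $p-c$ takes both signs, so $h_{aj}=0$ as well. This proves (S3).

We now eliminate the powers of $z$ in turn.

*The term $z^0$.* Setting $z=0$ in (S2) gives the hypothesis of (S3) for $j=0$.

*The term $z^3$.* This term occurs only for the RD, where

$$b_1(s)=\max(0,\tanh s),\qquad t_1(s)=\min(1,1+\tanh s).$$

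For arm 0, replace $s$ by $-s$. The function $F_{a3}$ does not depend on $s$. Letting $z\to\pm\infty$ in (S2) gives $F_{a3}(t_a(s))\ge0\ge F_{a3}(b_a(s))$. Both $t_a$ and $b_a$ take every value in $(0,1)$, so $F_{a3}=0$.

*The term $z^2$.* Letting $z\to\pm\infty$ now gives $F_{a2}(s,p)\ge0$ at $p=t_a(s)$ and at $p=b_a(s)$. Since $F_{a2}$ is affine in $p$, (S3) applies with $j=2$.

*The term $z$.* What remains of (S2) is

$$\{c-t_a(s)\}h_{a1}(s)\le g_{a1}(s)\le\{c-b_a(s)\}h_{a1}(s)\quad\text{for all }s. \tag{S4}$$

In particular $h_{a1}\ge0$.

Suppose $m=2$. Then $h_{a1}$ is affine and nonnegative, hence constant. By (S4) the affine function $g_{a1}$ is bounded, hence also constant. By the definition of $\mathcal O_2$, $g_{01}+g_{11}=0$. Since $c$ is restrictive and $\theta$ is antisymmetric, there is an $s^*$ such that either

$$c>t_0(s^*)=t_1(-s^*)\qquad\text{or}\qquad c<b_0(s^*)=b_1(-s^*).$$

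In the first case (S4) gives $g_{a1}\ge\{c-t_0(s^*)\}h_{a1}\ge0$ for both arms. In the second it gives $g_{a1}\le\{c-b_0(s^*)\}h_{a1}\le0$ for both arms. Because $g_{01}+g_{11}=0$, all four constants vanish in either case.

Suppose $m=3$, and write $h=h_{11}$ and $g=g_{11}$. Then (S4) reads

$$0\le g+(1-c)h\le(1-\tanh s)h\quad(s>0),$$

$$0\le ch-g\le(1+\tanh s)h\quad(s<0).$$

The upper bounds tend to zero as $s\to+\infty$ and $s\to-\infty$, respectively. A polynomial that tends to zero vanishes identically. Thus $g=-(1-c)h$ and $g=ch$, which gives $h=g=0$. Arm 0 is treated in the same way, with $-s$ in place of $s$. ∎

*Construction of the law.* We pass from the lemma to a measure by convex duality, as is usual in moment matching (see, e.g., Diakonikolas et al., 2021, 2025). Fix an inner product on $\mathcal D$. The left side of (S2) is a linear functional on $\mathcal D$, which we represent by a vector $\Psi_a(s,z,p)$.

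For each unit vector $u\in\mathcal D$, Lemma S1 applied to $-u$ gives an arm $a$ and a point $x\in S_a$ with $\langle u,\Psi_a(x)\rangle>0$. By compactness of the unit sphere, there are finitely many pairs $(a_j,x_j)$ and a $\delta>0$ such that

$$\max_j\langle u,\Psi_{a_j}(x_j)\rangle\ge\delta\quad\text{for every unit vector }u. \tag{S5}$$

The point $x^*=(\tau,0,c)$ belongs to both $S_0$ and $S_1$. Every member of $\mathcal O_m$ vanishes at $(\tau,0)$, so $\Psi_0(x^*)+\Psi_1(x^*)=0$.

Put $\Psi_a^R(s,\phi)=\Psi_a(s,\phi/R,\pi_a(s,\phi))$, a continuous function on $\mathbb R^2$. Using (S1), first choose $R$ large, and then choose uniform distributions $\nu_j$, $\nu_0^*$ and $\nu_1^*$ on small discs, so that:

- the vector $y_j=\int\Psi^R_{a_j}\,d\nu_j$ is within $\delta/2$ of $\Psi_{a_j}(x_j)$;
- $\nu_0^*$ and $\nu_1^*$ are supported in $\{|s-\tau|<\varepsilon\}$;
- $\big\|\sum_a\int\Psi_a^R\,d\nu_a^*\big\|<\varepsilon\delta/4$.

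By (S5), the support function of the convex hull of the $y_j$ is at least $\delta/2$ on the unit sphere. The hull therefore contains the ball of radius $\delta/2$ about the origin.

Let $\nu$ be the uniform distribution on the union $\Omega$ of all the discs. Choose $\eta\in(0,\varepsilon/4]$ so small that

$$y=\sum_a\int\Psi_a^R\,d(\nu_a^*+\eta\nu)$$

still has norm less than $\varepsilon\delta/4$. Then $-y=\sum_j\omega_jy_j$ for some $\omega_j\ge0$ with $\sum_j\omega_j=\varepsilon/2$. Define

$$\mu_a=\nu_a^*+\eta\nu+\sum_{j:\,a_j=a}\omega_j\nu_j.$$

By construction $\sum_a\int\Psi_a^R\,d\mu_a=0$. That is,

$$\sum_a\int\{(\pi_a-c)h_a+g_a\}\,d\mu_a=0\quad\text{for every element of }\mathcal D, \tag{S6}$$

where the polynomials are evaluated at $(s,\phi/R)$.

Draw $A$ and $\xi=(\theta,\phi)$ with $P(A=a,\ \xi\in\cdot\,)$ proportional to $\mu_a$. Given these, let $Y$ be Bernoulli with mean $\pi_A(\xi)$.

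*Verification.* Taking $h_0=h_1=0$ and $g_1=-g_0$ in (S6) shows that $\mu_0$ and $\mu_1$ have the same mass and the same moments up to order $m$. Taking only $h_a=h$ nonzero gives $\int\pi_ah\,d\mu_a=c\int h\,d\mu_a$ for all $h\in\Pi_m$. This proves (iii), and shows that $\xi$ has the same moments up to order $m$ in all four cells.

Taking $h_0=h_1=0$ and $g_0=g_1\in\mathcal O_m$ gives $E\theta=\tau$. When $m=3$ it also shows that $E\phi=0$ and that all third central moments of $\xi$ vanish. The covariance matrix $\Sigma$ of $\xi$ is nonsingular, because $\xi$ has a density. Hence $T=\Sigma^{-1/2}(\xi-E\xi)$ satisfies (iv).

The measures $\nu_0^*$ and $\nu_1^*$ carry mass 2 out of a total of at most $2+\varepsilon$. This completes (ii).

Since $\xi$ is affine in $T$, model (1.1) holds. Both $\mu_a$ are supported on the compact set $\Omega$, and their densities are bounded above and away from zero there. So (2.1) holds for small $\sigma$. So does (2.2), because $T$ is bounded and standardized. This proves (i). ∎

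## S2 Proof of Corollary 2.2

The log-likelihood of one observation is a smooth function of $(\alpha^TW,\beta^TW)$ that depends also on $(A,Y)$. At $\zeta_0$ both linear predictors are constant. Within each $(A,Y)$ cell, the score at $\zeta_0$ is therefore linear in $W$, and the Hessian is quadratic in $W$.

By Theorem 2.1 and (2.3), $P_U$ and $P_0$ have the same cell probabilities and the same first two moments of $V$ within cells. So under $P_U$, as under $P_0$, the score has mean 0 and covariance $\mathcal I_0$, and the Hessian has mean $-\mathcal I_0$. The matrix $\mathcal I_0$ is positive definite, because $(\pi_0,\pi_1)$ has a nonsingular Jacobian and $E(WW^T)=I$.

We have $\max_i\|W_i\|=O_P(\sqrt{\log n})$. On the ball $\|\zeta-\zeta_0\|\le n^{-1/4}$, all the linear predictors are therefore uniformly within $o_P(1)$ of their values at $\zeta_0$. It follows that the average Hessian converges to $-\mathcal I_0$ uniformly on this ball.

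The average score $\bar S$ at $\zeta_0$ is $O_P(n^{-1/2})$. Hence, with probability tending to one, the log-likelihood is strictly concave on the ball and has an interior maximum $\tilde\zeta$. A Taylor expansion gives

$$\sqrt n(\tilde\zeta-\zeta_0)=\mathcal I_0^{-1}\sqrt n\,\bar S+o_P(1),$$

and the claims follow. ∎

## S3 Proof of Theorem 3.1

*The design.* We use the following bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Let $X_1,\dots,X_n$ be independent copies of a sub-Gaussian vector $X\in\mathbb R^k$. With probability at least $1-2e^{-x^2/C}$,

$$\|\mathbb P_nXX^T-EXX^T\|\le\max(\Delta,\Delta^2),\qquad\Delta=(C\sqrt k+x)/\sqrt n,$$

where $C$ depends only on the sub-Gaussian norm.

Apply this to $X=wW$ for $w\in\{1,A,1-A,AY\}$. By (2.1) and (2.2), $\sigma^2I\preceq E(wWW^T)\preceq I$. So for $n\ge Cd$, with probability at least $1-\delta/2$,

$$(\sigma^2/2)I\preceq\mathbb P_n(wWW^T)\preceq2I\quad\text{for all four }w. \tag{S7}$$

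*Part (a).* Condition on $V_1,\dots,V_n$. Let $x\in[-B,B]^{2n}$ list the linear predictors at a candidate parameter, and let $x^\circ$ list the true ones. These vectors lie in a subspace of dimension at most $2d+2$. Let $\Lambda(x)$ be the log-likelihood ratio of $x$ to $x^\circ$.

The map $(\pi_0,\pi_1)$ is bi-Lipschitz on $[-B,B]^2$. Pinsker's inequality and (2.1) therefore give

$$E\Lambda(x)\le-\|x-x^\circ\|^2/C.$$

Each summand of $\Lambda$ is Lipschitz in its two predictors. By Hoeffding's inequality, $\Lambda-E\Lambda$ has sub-Gaussian increments with respect to $C\|x-x'\|$. Dudley's entropy bound for a Euclidean ball then gives

$$E\sup_{\|x-x^\circ\|\le r}\{\Lambda(x)-E\Lambda(x)\}\le Cr\sqrt d.$$

This supremum is nonnegative. A maximizer $\hat x$ has $\Lambda(\hat x)\ge0$, so if $r/2<\|\hat x-x^\circ\|\le r$, the supremum is at least $r^2/C$. By Markov's inequality this has probability at most $C\sqrt d/r$. Summing over $r=2^jr_0$, $j\ge1$, gives

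$$P(\|\hat x-x^\circ\|>r_0)\le C\sqrt d/r_0.$$

Take $r_0$ to be a large multiple of $\sqrt d$, and apply (S7) with $w=1$.

*Parts (b) and (c).* Under the assumption in (c), $\theta(p_0,\cdot)$ maps $(0,1)$ onto $\mathbb R$ with positive derivative. Hence $\operatorname{logit}p_0$ is a variation independent nuisance parameter, and $\partial\pi_1/\partial s>0$.

For each of the three functions $f$ in the theorem, the difference quotients of $\tilde f$ lie between $w/C$ and $C$, where $w$ is $AY$, $1-A$ and $A$, respectively. Let $g(\gamma)$ be the left side of the estimating equation (3.1). On the event (S7),

$$g(\gamma)-g(\gamma')=M(\gamma-\gamma'),\qquad C_1^{-1}I\preceq M\preceq C_1I, \tag{S8}$$

for a constant $C_1$ and a symmetric matrix $M$ that depends on $\gamma$ and $\gamma'$. So $\gamma\mapsto\gamma-g(\gamma)/C_1$ is a contraction with factor $1-C_1^{-2}$. It follows that the root $\hat\gamma$ exists and is unique, that iteration converges to it geometrically, and that

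$$\|\hat\gamma-\gamma\|\le C_1\|g(\gamma)\|\quad\text{for every }\gamma.$$

It remains to bound $g$ at the true parameter, whose linear predictor lies in $[-B,B]$. In (b),

$$g(\alpha)=\mathbb P_n\{(e-A)H(\alpha^TW)W\}+\mathbb P_n\{(\hat e-e)H(\alpha^TW)W\}.$$

Since $E\{H(\alpha^TW)\mid A,V\}=p_0(V)$, the first term has mean zero. Its expected squared norm is at most $Cd/n$, so Markov's inequality applies. By (S7) and the Cauchy–Schwarz inequality, the squared norm of the second term is at most $C\,\mathbb P_n(\hat e-e)^2$.

In the first step of (c), $g(\beta)$ is a mean-zero average of the same kind. In the second step, $g(\alpha)$ is such an average plus a term of norm at most $C\|\hat\beta-\beta\|$, because $\pi_1$ is Lipschitz on $[-B,B]^2$.

*Statistical queries.* Now define $g$ with population expectations, using the true $e$ or $\beta$. Then (S8) still holds, and $g$ vanishes at the true parameter. By (2.2), that parameter has norm at most $B$.

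For $\|\gamma\|\le B$, each variable $\tilde f(\gamma^TW)W_j$ has a uniformly sub-exponential tail. Truncating it at $\pm C\log n$ changes its mean by at most $1/n$. After rescaling to $[0,1]$, $d+1$ queries therefore determine $g(\gamma)$ to within $C\sqrt{d/n}\,\log n$. In the second step of (c), using $\hat\beta$ in place of $\beta$ adds an error of at most $C\|\hat\beta-\beta\|$.

Run the contraction with these approximate values, projecting onto $\{\|\gamma\|\le B\}$ after each step. The errors sum geometrically. After $O(\log n)$ steps the distance to the true parameter is at most $C\sqrt{d/n}\,\log n$. ∎

## S4 Proof of Theorem 3.2

The argument follows Diakonikolas et al. (2017, 2021), Feldman et al. (2017) and Kunisky et al. (2022). For use in Section S5 we allow $T\in\mathbb R^r$ and any finite number of $(A,Y)$ cells. We use only that, in each cell, $T$ has a bounded and compactly supported density whose moments up to order $m$ are those of $N(0,I_r)$.

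*Correlations.* Let $\lambda_{ay}$ be the ratio of the density of $T$ in cell $(a,y)$ to the $N(0,I_r)$ density. Then

$$L_U=dP_U/dP_0=\lambda_{AY}(U^TV).$$

Expand each $\lambda_{ay}$ in Hermite polynomials. By moment matching,

$$L_U=1+\sum_{j>m}L_{U,j},$$

where $L_{U,j}$ has pure Hermite degree $j$ in each cell. Norms and inner products are taken in $L^2(P_0)$. The numbers $w_j=\|L_{U,j}\|^2$ do not depend on $d$ or $U$. Their sum is finite, since the $\lambda_{ay}$ are bounded. Put $\chi=1+\sum_jw_j$.

A function of pure Hermite degree $j$ on $\mathbb R^r$ corresponds isometrically to a symmetric $j$-tensor, and composition with $U^T$ applies $U^{\otimes j}$ to that tensor. Different degrees are orthogonal. With $\rho=\|U^TU'\|_{\rm op}\le1$, we obtain

$$|\langle L_{U,j},L_{U',j}\rangle|\le w_j\rho^j,\qquad|\langle L_U-1,L_{U'}-1\rangle|\le\chi\rho^{2\kappa}. \tag{S9}$$

Let $U$ and $U'$ be independent and uniform. Each entry of $U^TU'$ is the inner product of two independent uniform unit vectors, so it exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$. Since $\rho$ is at most $r$ times the largest absolute entry,

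$$P(\rho>x)\le2r^2e^{-dx^2/(2r^2)},\qquad E\rho^k\le(Ck/d)^{k/2}\quad(k\ge1). \tag{S10}$$

*Part (a).* Let the oracle answer $E_{P_0}\psi$ whenever that answer is permitted, and give the true mean otherwise. Fix a query $\psi$, and write

$$q=E_{P_0}\psi,\qquad q_U=E_{P_U}\psi,\qquad\Delta_U=|q_U-q|.$$

If $q$ is not a permitted answer under $P_U$, then $\Delta_U>1/n$ and $n\Delta_U^2>q_U(1-q_U)$. In that case

$$\operatorname{var}_{P_0}\psi\le q(1-q)\le q_U(1-q_U)+\Delta_U<2n\Delta_U^2. \tag{S11}$$

Consider the set of such $U$ for which $q_U-q$ has a given sign, and suppose that it has probability $v>0$. Let $\bar L$ and $\bar\Delta>0$ be the averages of $L_U$ and $\Delta_U$ over this set. By the Cauchy–Schwarz inequality and (S11),

$$\bar\Delta^2\le\|\bar L-1\|^2\operatorname{var}_{P_0}\psi\le2n\bar\Delta^2\|\bar L-1\|^2.$$

Combining this with (S9) gives, for every $x>0$,

$$\frac1{2n}\le\|\bar L-1\|^2\le\chi\{x^{2\kappa}+v^{-2}P(\rho>x)\}.$$

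Choose $x$ with $x^{2\kappa}=1/(4n\chi)$. Then $v^2\le4n\chi P(\rho>x)$, and (S10) yields

$$v\le C\sqrt n\exp\{-d/(Cn^{1/\kappa})\}.$$

Now fix the algorithm's random seed, and consider the queries it makes under $P_0$. Under $P_U$ it receives the same answers unless one of those answers is not permitted. A union bound over the at most $N$ queries and the two signs, averaged over the seed, proves (a).

*Part (b).* By the Cauchy–Schwarz inequality,

$$(E_UE_{P_U}F-E_{P_0}F)^2\le Q\operatorname{var}_{P_0}F,$$

where $Q$ is the squared norm of the projection of $E_U\prod_iL_U(O_i)-1$ onto the statistics of degree at most $D$. Put $L_{U,0}=1$. Orthogonality gives

$$Q=E_{U,U'}\sum_{0<j_1+\dots+j_n\le D}\ \prod_{i=1}^n\langle L_{U,j_i},L_{U',j_i}\rangle,$$

where each $j_i$ is zero or exceeds $m$. Group the terms by the number $l$ of nonzero indices. By (S9), (S10) and $\binom nl\le(en/l)^l$,

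$$Q\le\sum_{l=1}^D\binom nl\chi^lE\rho^{2\kappa l}\le\sum_{l=1}^D\big(Cn\,l^{\kappa-1}d^{-\kappa}\big)^l.$$

If $CnD^{\kappa-1}d^{-\kappa}\le1/2$, the last sum is at most $2CnD^{\kappa-1}d^{-\kappa}$. ∎

## S5 Proof of Theorem 4.1

Put $L=2\sqrt m$. For $x\in\mathbb R^K$ set $x_0=0$, and for $a=0,\dots,K$ define

$$X_a^+=\Big\{x:\max_{0\le j\le K}x_j-x_a<2L\Big\},\qquad X_a^-=\Big\{x:\max_{0\le j\le K}x_j-x_a>2L\Big\}.$$

Let $Z\sim N(0,I_K)$ and $\ell=\lceil1/P(Z_1>3L)\rceil$. By the standard lower bound on the normal tail, $(m+1)\ell+1\le e^{C_0m}$ for an absolute constant $C_0$. Thus $K\ge(m+1)\ell+1$.

**Lemma S2.** *Let $h$ be a nonzero polynomial of degree at most $m$ that is nonnegative on $X_a^+$, or nonnegative on $X_a^-$. Then $Eh(Z)>0$.*

*Proof.* It suffices to find, on each set, a law that has the moments of $Z$ up to order $m$, and under which no nonzero polynomial of degree at most $m$ vanishes almost surely.

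The Gauss–Hermite rule with $m+1$ nodes has positive weights and reproduces the standard normal moments up to order $2m+1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt m$. They therefore lie in $(-L,L)$. The $K$-fold product of this rule is supported in $X_a^+$, and a polynomial of degree at most $m$ that vanishes on its grid is zero.

For $X_a^-$, draw $x_a$ from the rule if $a\ge1$. Among the other coordinates choose $m+1$ disjoint blocks of size $\ell$. Let $E_i$ be the event that all coordinates in block $i$ are at most $3L$. Its standard normal probability $q$ is at most $e^{-1}$. The function

$$\psi_i=(1_{E_i}-q)/(1-q)$$

has normal mean zero, equals 1 on $E_i$, and satisfies $|\psi_i|\le1$.

Independently of $x_a$, give the other coordinates the density $1-\prod_i\psi_i$ with respect to the standard normal law. A monomial of degree at most $m$ omits some block, so it has the same mean as under $Z$. The density vanishes on $\bigcap_iE_i$. Hence some coordinate exceeds $3L$ almost surely, and the law is carried by $X_a^-$.

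If $h$ vanishes almost surely under this law, then for each value of $x_a$ in the support it vanishes on a set of positive Lebesgue measure in the other coordinates. For $a=0$ this gives $h=0$ directly. For $a\ge1$ it gives $h=0$ because there are $m+1$ nodes. ∎

*Construction of the law.* Let $M(x)$ be the vector of monomials of degree at most $m$, and let $\bar M=EM(Z)$. By Lemma S2 and the supporting hyperplane theorem, $\bar M$ is interior to the convex cone generated by $M(X_a^+)$, and to that generated by $M(X_a^-)$. Hence $(\bar M,\bar M)$ is interior to the cone generated by the vectors

$$(M(x),0),\quad x\in X_a^+,\qquad\text{and}\qquad(0,M(x)),\quad x\in X_a^-. \tag{S12}$$

Take a simplex in this cone that has $(\bar M,\bar M)$ in its interior. Its vertices are nonnegative combinations of finitely many of the generators. So finitely many generators suffice, and $(\bar M,\bar M)$ remains interior when they are perturbed slightly. Fix such a finite set of points $x$ for each arm.

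Put $\theta_0=0$. The risks can be written as

$$p_a=\lambda\exp\Big(\theta_a-\max_j\theta_j\Big),\qquad\lambda=\max_jp_j.$$

For fixed $\theta$, the map $\phi\mapsto\lambda$ is a continuous bijection from $\mathbb R$ onto $(0,1)$. As in Section S1, we may assume that it is increasing for every $\theta$.

Given $R>0$, set $\theta=\tau+Rx$ and $c=e^{-2LR}$. Take $\phi$ to be a constant, depending on $R$, so large that $\lambda\ge1/2$ at all the chosen points. At those points, as $R\to\infty$,

$$\log\{p_a(x)/c\}=R\Big\{2L-\Big(\max_jx_j-x_a\Big)\Big\}+O(1).$$

So $p_a(x)/c$ tends to infinity for $x\in X_a^+$ and to zero for $x\in X_a^-$. Consequently, suitable positive multiples of the vectors

$$v_a(x)=\Big(\frac{p_a(x)}cM(x),\ \frac{1-p_a(x)}{1-c}M(x)\Big)$$

converge to the generators (S12). Fix $R$ so large that, for every arm, $(\bar M,\bar M)$ is interior to the cone generated by the corresponding $v_a(x)$.

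This remains true when each $v_a(x)$ is replaced by its average over a small ball about $x$. Let $\nu$ be uniform on the union of all these balls, over all arms. For small $\eta>0$, the vector $(\bar M,\bar M)-\eta\int v_a\,d\nu$ lies in the cone for arm $a$. We obtain measures $\mu_a\ge\eta\nu$, with bounded densities and the same compact support as $\nu$, such that

$$\int p_aM\,d\mu_a=c\bar M,\qquad\int(1-p_a)M\,d\mu_a=(1-c)\bar M.$$

In particular each $\mu_a$ is a probability measure.

Draw $A$ uniformly, draw $T$ from $\mu_A$, and let $Y$ be Bernoulli with mean $p_A(T)$. The model holds with $\theta=\tau+RT$ and constant $\phi$. All risks and propensity scores are bounded away from 0 and 1. The variables $A$ and $Y$ are independent, and in every cell $T$ has the moments of $Z$ up to order $m$.

Define $P_U$ by (2.3). Let $P_0$ have the same law of $(A,Y)$, with an independent $V\sim N(0,I_d)$. As in Section 2, these laws belong to $\mathcal M_d(\sigma)$ for a $\sigma$ that does not depend on $d$ or $U$. Statement (i) holds because $ET=0$, and (ii) follows from Section S4 with $r=K$.

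*Upper bounds.* The proof of Theorem 3.1(a) applies with $K+1$ linear predictors in place of two. When the propensity scores are known, estimate each $\alpha_a$ by the root for

$$f(s)=\frac{e_a\,1(A=0)-e_0\,1(A=a)e^{-s}}{e_0+e_a}\,Y.$$

Since $p_ae^{-\theta_a}=p_0$, we have $E\{f(\alpha_a^TW)\mid V\}=0$. The difference quotients of $\tilde f$ lie between $w/C$ and $C$ for $w=1(A=a)Y$. The rest of Section S3, including its statistical query version, applies unchanged. ∎
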